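# Optimal Error Exponents for Gaussian Zero-Bit Watermarking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zero-bit watermark perturbs a given host signal so that a detector, which never sees the host, can tell marked signals from unmarked ones. The best trade-off between the Type I and Type II error exponents has been open even for a white Gaussian host under Gaussian noise. Known optimality results restrict the detector, and the known unrestricted upper bound reveals the host to it. We determine this trade-off exactly, over all embedders and detectors. Our starting point is the view, due to Huang et al. (2023), of a language-model watermark as a coupling of the output with a random rejection region. The optimum lies strictly below the earlier upper bound, and strictly above what dirty-paper coding guarantees, whenever these are positive. We also find the exact trade-off when the marked signal must have precisely the law of the host. Both results extend to arbitrary attacks of bounded energy, whether or not the attacker knows the key.

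## 1 Introduction

Copy control and provenance labelling of images and audio ask one question of a signal: has it been marked? The embedder is handed the content, called the *host*, and may change it only slightly. The detector receives a degraded copy and has no access to the original. False alarms must be extremely rare, so schemes are compared through the exponential rates $A$ and $B$ at which their Type I and Type II errors decay with the signal length.

The standard model has a Gaussian host of variance $\sigma^2$, embedding power $P$, and Gaussian noise of power $D$. Merhav and Sabbag (2008) and Comesaña, Merhav and Barni (2010) studied detectors that use only second-order empirical statistics. In that class the optimal rejection region is a double hypercone. For unrestricted detectors, Furon (2017) obtained the bound

$$A\le \big(\sqrt{P/2D}-\sqrt B\big)_+^2 \tag{1}$$

by revealing the host to the detector. He found the schemes he examined to be generally far from (1), and called for the gap to be closed. When a message is to be transmitted, a host known to the embedder costs no capacity (Costa, 1983). To our knowledge it has remained unknown whether the same is true of detection and, if not, what the limit is.

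We approach the question through the work of Huang et al. (2023) on language models. They describe a watermark as a coupling of the output with a random rejection region, and call it model-agnostic if the law of the region does not depend on the model. Here the host takes the place of the model. This leads to the following results.

- We find the optimal Type I exponent for every Type II exponent, with no restriction on the detector (Theorem 3.1). Bound (1) is never attained where it is positive, so the host does carry a cost in detection (Corollary 3.2).
- We find the optimal trade-off for distortion-free schemes, whose output has exactly the law of the host (Theorem 3.5).
- We prove that both formulas hold, with one function changed, against all attacks of bounded energy. This covers attackers who do not know the key and attackers who do (Theorem 4.2).

### 1.1 Related works

Further work on zero-bit watermarking includes the analysis of spread-spectrum and quantization schemes by Liu and Moulin (2003), the weak-signal theory of Furon (2007), and the analysis of the hypercone under noise by Furon (2019). Embedding that preserves the law of the host was studied by Cayre and Bas (2008) and, for message transmission, by Wang and Moulin (2008).

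Several of our tools come from coding with side information. Searching a random codebook for a word correlated with the host is due to Gel'fand and Pinsker (1980) and Costa (1983). Cohen and Lapidoth (2002) used spherical codebooks in this way. Moulin and Wang (2007) use one codebook for each host type, with scores penalized by codebook size. Converses through an auxiliary channel are classical, and Tyagi and Narayan (2009) give one for channels with states. Liu, Moulin and Koetter (2006) showed that lattice schemes, with a scaling tuned to the rate, attain the random-coding exponent of the Gaussian channel. Sharing power between coding and amplifying the host appears in Sutivong et al. (2005).

From Huang et al. (2023) we take the formulation, and our proofs resemble theirs in outline. Their converses sum the pointwise Type I constraint over outputs and average over a random hard model. Their construction fixes a symmetric random region and then couples the output to it. Later work on their framework treats multi-bit marks and the choice of common randomness (Huang, Tian and Narayanan, 2026; He et al., 2026). In these settings there is no host realization that the output must stay close to.

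### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, and set $0/0=0$ and $t/0=\infty$ for $t>0$. The exponent of a sequence is $\mathrm{ex}(p_n)=\liminf_n -\frac1n\ln p_n$. Let

$$\varphi(t)=\tfrac12(t-1-\ln t),\qquad h(a)=\varphi(a^2/\sigma^2),\qquad I_B=\{a>0:h(a)\le B\},$$

with $\varphi(0)=\infty$. The function $h$ is strictly convex and vanishes only at $\sigma$, and $I_B$ is a compact interval. We write $\chi_n$ for the law of $|S|/\sqrt n$ when $S\sim N(0,\sigma^2I_n)$. A *frame* is an orthonormal pair $(f_1,f_2)$ in $\mathbb R^n$.

## 2 Zero-Bit Watermarking as a Coupling Problem

**Problem 2.1 (Zero-bit watermarking).** Fix $\sigma,\tau,P,D>0$. A scheme of length $n$ is a joint law of a host $S\sim N(0,\sigma^2I_n)$, a marked signal $X\in\mathbb R^n$, and a random rejection region $R\subset\mathbb R^n$, such that

$$R\text{ is independent of }S,\qquad |X-S|^2\le nP\quad\text{almost surely}.$$

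The region is determined by a random key, and membership in it is jointly measurable in the key and the point. The Type II error is $\beta_n=\mathbb P(X+Z\notin R)$, where $Z\sim N(0,DI_n)$ is independent noise. The Type I error is defined in one of two ways:

- *Gaussian null:* $\alpha_n=\mathbb P(Y_0\in R)$, for an independent $Y_0\sim N(0,\tau^2I_n)$.
- *Worst-case null:* $\alpha_n=\sup_{z}\mathbb P(z\in R)$.

For $B\ge0$, determine

$$A^*(B)=\sup\{\mathrm{ex}(\alpha_n):\text{sequences of schemes with }\mathrm{ex}(\beta_n)>B\}.$$

**Remark 2.2 (The two nulls).** The Gaussian null with $\tau^2=\sigma^2+D$ describes an unmarked host observed in noise. This is the setting of (1). The worst-case null is the Type I error of Huang et al. (2023).

An observer without the key may still notice that marked signals have unusual statistics. The next problem rules this out.

**Problem 2.3 (Distortion-free zero-bit watermarking).** Determine $A^*_{\rm df}(B)$, defined as above over the schemes in which $X\sim N(0,\sigma^2I_n)$ exactly.

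### 2.1 Examples

Let $U$ be a uniformly random unit vector, and take the Gaussian null with $\tau^2=\sigma^2+D$.

**Example 2.4 (Spread spectrum).** Set $X=S+\sqrt{nP}\,U$, and let $R$ be a half-space with normal $U$. This attains (1) with $D$ replaced by $\sigma^2+D$.

**Example 2.5 (Double hypercone).** The region $R=\{z:|\langle z,U\rangle|\ge|z|\cos\vartheta\}$ has Type I exponent $-\ln\sin\vartheta$. A typical host lies at distance about $\sqrt n\,\sigma\cos\vartheta$ from it. When $P<\sigma^2$, the embedder can therefore reach the cone only if this exponent is at most $-\frac12\ln(1-P/\sigma^2)$.

## 3 Statistical Limit in Zero-Bit Watermarking

### 3.1 Exponents under the general setting of Problem 2.1

The answer is expressed in the plane spanned by the host and the marked signal. Choose a frame with

$$S=\sqrt n\,a f_1,\qquad X=\sqrt n\,(x_1f_1+x_2f_2).$$

We call $(a,x)\in(0,\infty)\times\mathbb R^2$ a *move* if $|x-(a,0)|^2\le P$. A received signal $Y$ has *coordinates* $k=(y,v)$, where $y_i=\langle Y,f_i\rangle/\sqrt n$ and $v=|Y|^2/n$. Its power outside the plane is $\nu=v-|y|^2$. Throughout, $k$ ranges over the convex set $\{\nu\ge0\}$.

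Put $g(v)=\varphi(v/\tau^2)$ for the Gaussian null and $g=0$ for the worst-case null. Define

$$c(x,k)=\frac{|y-x|^2}{2D}+\varphi\Big(\frac\nu D\Big),\qquad F(k)=\frac12\ln\Big(1+\frac{y_2^2}{\nu}\Big)+g(v), \tag{2}$$

$$\psi(x,b)=\min\{F(k):c(x,k)\le b\}.$$

The *cost* $c(x,k)$ is the exponent of the probability that the noise carries $x$ to $k$.

**Theorem 3.1.** *For either null and every $B\ge0$,*

$$A^*(B)=\inf_{a\in I_B}\ \sup_{x:\,|x-(a,0)|^2\le P}\ \psi\big(x,\,B-h(a)\big).$$

The upper bound integrates $\mathbb P(z\in R)$ over the points that the noise can reach, using the independence of $R$ and $S$. The lower bound takes $R$ to be a union of sets with independent uniformly random axes. In the upper bound the region may be tuned to the noise outcome, whereas a scheme must fix it beforehand. A minimax identity shows that this order makes no difference. The proof is in Appendix A.

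To compare the theorem with earlier bounds, let

$$A_{\rm sp}(B)=\min\Big\{\tfrac12\ln(1+t^2/\nu):\ \frac{(t-\sqrt P)^2}{2D}+\varphi(\nu/D)\le B\Big\}.$$

This is the inverse of the sphere-packing exponent of the Gaussian channel (Shannon, 1959). In particular, $A_{\rm sp}(0)=\frac12\ln(1+P/D)$ is Costa's capacity.

**Corollary 3.2.** *Under the worst-case null, $A^*(B)=A_{\rm sp}(B)$ for every $\sigma$. Under the Gaussian null with $\tau^2=\sigma^2+D$, the following hold.*

1. *For $B\ge P/2D$ we have $A^*(B)=0$. For $0\le B<P/2D$,*
$$A_{\rm sp}(B)<A^*(B)<\big(\sqrt{P/2D}-\sqrt B\big)^2 .$$
2. *As $\sigma\to\infty$, $A^*(B)=A_{\rm sp}(B)+O(\sigma^{-2})$.*
3. *At $B=0$,*
$$A^*(0)=\max_{|t|\le\sqrt P}\Big[\frac12\ln\Big(1+\frac{P-t^2}{D}\Big)+\varphi\Big(1+\frac{P+2\sigma t}{\sigma^2+D}\Big)\Big].$$

**Remark 3.3 (Comparison with previous works).** The statement for the worst-case null is what the coding results of Shannon (1959) and Liu, Moulin and Koetter (2006) lead one to expect. The Gaussian null is the open case. In item 3, power $t^2$ rescales the host so that the received energy is atypical, and the remaining power is spent on dirty-paper coding. As $\sigma\to\infty$, the exponents in Examples 2.4 and 2.5 tend to zero, while $A^*(B)$ stays at least $A_{\rm sp}(B)$.

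**Remark 3.4 (Fixed keys and average distortion).** Under the Gaussian null, Markov's inequality gives a key for which both errors are at most three times their averages. So Theorem 3.1 also holds for deterministic detectors. If only $\mathbb E|X-S|^2\le nP$ is required, the theorem holds with $a$ fixed at $\sigma$, as shown in Appendix A.

### 3.2 Exponents of distortion-free watermarking

A distortion-free scheme has two obligations. It must mark hosts of every norm, and it must produce outputs of every norm with the correct probability. Each obligation gives one bound:

$$A_{\rm out}(B)=\inf_{r\in I_B}\sup\big\{\psi(x,B-h(r)):\ (r,x)\text{ is a move},\ h(|x|)\le h(r)\big\},$$

$$A_{\rm in}(B)=\inf_{r\in I_B}\sup\big\{\psi(x,B-h(r))+h(r)-h(a):\ (a,x)\text{ is a move},\ |x|=r,\ h(a)\le h(r)\big\}.$$

**Theorem 3.5.** *For either null and every $B\ge0$,*

$$A^*_{\rm df}(B)=\min\{A_{\rm out}(B),A_{\rm in}(B)\}.$$

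The two terms are exponential-scale versions of the marginal conditions of Strassen (1965), which Huang et al. verify for their model-agnostic watermark. In Appendix B we show that they suffice by building the coupling explicitly.

**Remark 3.6 (Role of the random region).** If rare outputs of norm $r$ are produced from more common hosts of norm $a$, only a fraction $e^{-n(h(r)-h(a))}$ of those hosts is needed. The key can decide when this happens. The corresponding part of $R$ is then absent for almost all keys, which accounts for the term $h(r)-h(a)$.

**Corollary 3.7.** *Under the worst-case null, or the Gaussian null with $\tau^2=\sigma^2+D$,*

$$A^*_{\rm df}(0)=\frac12\ln\Big(1+\frac{\sigma^2-(\sigma-P/2\sigma)_+^2}{D}\Big).$$

## 4 Robust Zero-Bit Watermarking

A user who wants to remove a mark is not confined to adding Gaussian noise. We now allow any change of bounded energy.

**Problem 4.1 (Bounded attacks).** In Problems 2.1 and 2.3, replace the Type II error by one of the following.

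- *Blind attack:* $\beta_n=\sup\mathbb P(Y\notin R)$. The supremum is over all Markov kernels that generate $Y$ from $X$ alone, with $|Y-X|^2\le nD$.
- *Informed attack:* $\beta_n$ is the (outer) probability that some $z$ with $|z-X|^2\le nD$ lies outside $R$.

The informed attack is the robust Type II error of Huang et al. for the Euclidean perturbation graph.

Let $y_\perp$ be the length of the component of $y$ orthogonal to $x$, with $y_\perp=0$ if $x=0$. When $|y-x|^2+\nu\le D$, set

$$c_{\rm blind}(x,k)=\tfrac12\ln(1+y_\perp^2/\nu),\qquad c_{\rm inf}(x,k)=0.$$

Otherwise set both costs to $\infty$.

**Theorem 4.2.** *Theorems 3.1 and 3.5 hold for blind attacks with $c=c_{\rm blind}$, and for informed attacks with $c=c_{\rm inf}$.*

The proof is in Appendix C. Two cases reduce to simple expressions.

**Corollary 4.3.** *Take the worst-case null. For informed attacks, $A^*(B)=\frac12(\ln(P/D))_+$ for all $B$. For blind attacks,*

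$$A^*(0)=\max_{|x-(\sigma,0)|^2\le P}\ \frac12\ln\Big(1+\frac{x_2^2}{D}\Big(1-\frac D{|x|^2}\Big)_+\Big).$$

**Remark 4.4 (A consistency check).** The last expression is the capacity of the Gaussian watermarking game of Cohen and Lapidoth (2002). Theorem 4.2 recovers this value as one endpoint of one of its trade-off curves.

## 5 Numerical Comparison

The table evaluates the formulas above at $B=0$, in nats per sample. The attack is Gaussian noise with $P=D=1$, and the null is Gaussian with $\tau^2=\sigma^2+1$.

| Type I exponent | $\sigma^2=1/4$ | $\sigma^2=1$ | $\sigma^2=4$ | $\sigma^2=100$ |
|---|---|---|---|---|
| Spread spectrum | 0.400 | 0.250 | 0.100 | 0.005 |
| Costa's capacity | 0.347 | 0.347 | 0.347 | 0.347 |
| **Optimum (Theorem 3.1)** | **0.489** | **0.434** | **0.363** | **0.347** |
| Earlier upper bound (1) | 0.500 | 0.500 | 0.500 | 0.500 |
| Distortion-free optimum (Theorem 3.5) | 0.112 | 0.280 | 0.331 | 0.346 |

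## 6 Conclusions

Treating the rejection region as a random set coupled with the marked signal gives the exact error exponents of Gaussian zero-bit watermarking. One formula covers Gaussian noise, blind attacks and informed attacks, and a second gives the price of preserving the law of the host. The results concern white hosts and a single use of the key, and the optimal detectors search exponentially large codebooks. We leave open whether efficient schemes reach the same exponents.

## A Proof of Theorem 3.1

For any scheme, let $f_1=S/|S|$ and choose $f_2$ measurably so that $X$ lies in the span of the frame $(f_1,f_2)$. Write $(\hat a,\hat x)$ for the resulting random coordinates of $(S,X)$.

Fix $B\ge0$. A triple $(a,x,p)$ with $h(a)\le p\le B$ describes a move that is used with probability about $e^{-np}$. Its *value* is

$$\Psi(a,x,p)=\psi(x,B-p)+p-h(a).$$

Both main theorems follow from the next two lemmas, which are proved in Section A.1. Neither lemma uses the constraint on $|X-S|$.

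**Lemma A.1 (Converse).** *Let a sequence of schemes have $\mathrm{ex}(\beta_n)>B$, and let $p\le B$. Suppose that along some subsequence, for every $\varepsilon>0$,*

$$\mathbb P\big(|(\hat a,\hat x)-(a,x)|<\varepsilon\big)\ge e^{-np-o(n)}. \tag{3}$$

*Then $h(a)\le p$ and $\mathrm{ex}(\alpha_n)\le\Psi(a,x,p)$.*

**Lemma A.2 (Construction).** *Fix $A\in\mathbb R$. Each triple of value greater than $A$ can be assigned a tolerance $\delta>0$ so that the following holds. Take $\eta>0$ and finitely many such triples $(a^j,x^j,p^j)$, $1\le j\le m$, with tolerances $\delta_j$. Put $\Delta_j=p^j-h(a^j)$. Suppose that for all large $n$ there is a random $(\hat a,\hat x,J)$, with $\hat a\sim\chi_n$ and $J\in\{0,\dots,m\}$, such that $\mathrm{ex}(\mathbb P(J=0))>B$ and, for each $j\ge1$:*

1. *$J=j$ implies $|\hat x-x^j|\le\delta_j$;*
2. *$\mathbb P(J=j)\le e^{-n(p^j-\delta_j/2)+o(n)}$;*
3. *$\mathbb P(J=j\mid\hat a)\le q_j:=\min\{1,e^{-n(\Delta_j-\eta)}\}$ almost surely.*

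*Then there are laws of $(S,X,R)$ with $R$ independent of $S$, $\mathrm{ex}(\beta_n)>B$ and $\mathrm{ex}(\alpha_n)\ge A-2\eta$. Under these laws, $(S,X)$ has coordinates $(\hat a,\hat x)$ in a uniformly random frame independent of $(\hat a,\hat x)$.*

*Proof of Theorem 3.1.* **Upper bound.** Take schemes with $\mathrm{ex}(\beta_n)>B$, and fix $a\in I_B$. By Lemma A.3 below, the event $|\hat a-a|\le n^{-1/2}$ has probability $e^{-nh(a)+o(n)}$. The conditional laws of $(\hat a,\hat x)$ given this event live in one compact set, so they converge weakly along a subsequence. Any point in the support of the limit is a move $(a,x)$ satisfying (3) with $p=h(a)$. Lemma A.1 gives $\mathrm{ex}(\alpha_n)\le\psi(x,B-h(a))$.

**Lower bound.** Let $A$ be less than the claimed value. For each $a\in I_B$, choose a move $(a,x)$ with $\Psi(a,x,h(a))>A$, and let $\delta$ be its tolerance. Choose an open interval around $a$, of radius at most $\delta$, on which $h\ge h(a)-\delta/2$. Finitely many of these intervals cover $I_B$.

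Let $J$ index the first of them that contains $\hat a$, and set $\hat x=x^J+(\hat a-a^J,0)$. If none contains $\hat a$, set $J=0$ and $\hat x=(\hat a,0)$. Then $(\hat a,\hat x)$ is always a move, and condition 1 holds. Outside the cover the infimum of $h$ exceeds $B$. Lemma A.3 therefore gives $\mathrm{ex}(\mathbb P(J=0))>B$, and it also gives condition 2. Condition 3 holds because every $\Delta_j=0$. Apply Lemma A.2 and let $\eta\to0$. ∎

*Average distortion (Remark 3.4).* Under the constraint in expectation, the unconditional laws of $(\hat a,\hat x)$ are tight. Any subsequential limit has $\hat a=\sigma$ and $\mathbb E|\hat x-(\sigma,0)|^2\le P$. Its support thus contains a move $(\sigma,x)$, and Lemma A.1 applies with $p=0$.

Conversely, $\psi(\cdot,B)$ is lower semicontinuous by Lemma A.5, so it suffices to consider $|x-(\sigma,0)|^2<P$. Apply Lemma A.2 to the single triple $(\sigma,x,0)$, with $J=1$ and $\hat x=x$ always. The mean distortion per sample tends to $|x-(\sigma,0)|^2<P$. ∎

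### A.1 Supporting lemmata

**Lemma A.3 (Gaussian and spherical tails).** *Let $n-2\le d\le n$. Let $G$ and $G'$ be standard Gaussian vectors in $\mathbb R^d$ and $\mathbb R^2$, and let $\xi$ be a coordinate of a uniformly random unit vector in $\mathbb R^d$.*

*(a) Let $C$ be one of $\varphi(|G|^2/n)$, $|G'|^2/2n$ and $-\frac12\ln(1-\xi^2)$, or a sum of two independent such variables. Then $\mathbb P(C\ge t)\le e^{-nt+o(n)}$ for each fixed real $t$.*

*(b) For $a>0$, $\chi_n([a-n^{-1/2},a+n^{-1/2}])=e^{-nh(a)+o(n)}$. For $|s|<1$ and $\varepsilon>0$, $\mathbb P(|\xi-s|<\varepsilon)\ge(1-s^2)^{n/2}e^{-o(n)}$.*

*Proof.* For $0<\theta<1$ and large $n$, the three values of $\mathbb Ee^{\theta nC}$ are

$$\Big(\frac n{2e}\Big)^{\theta n/2}\frac{\Gamma(\frac{d-\theta n}2)}{(1-\theta)^{(d-\theta n)/2}\,\Gamma(\frac d2)},\qquad \frac1{1-\theta},\qquad \frac{\mathrm{Beta}(\frac12,\frac{d-1-\theta n}2)}{\mathrm{Beta}(\frac12,\frac{d-1}2)}.$$

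Each is $e^{o(n)}$ by Stirling's formula. Markov's inequality, followed by $\theta\to1$, gives (a). Part (b) follows from Stirling's formula, the chi density, and the density of $\xi$, which is proportional to $(1-s^2)^{(d-3)/2}$. ∎

For coordinates $k$ with $\nu>0$ and small $\varepsilon>0$, define the *target* $T$ as the set of $z\in\mathbb R^n$ whose values of $y_1,y_2,\nu$ in the frame $(f_1,f_2)$ are each within $\varepsilon$ of those of $k$. Given $(S,X,R)$, let $\tilde Y$ be uniform on $T$.

We write $\lesssim$ and $\approx$ for relations that hold up to a factor $e^{n\omega(\varepsilon)+o(n)}$, where $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. The volume of $T$ is deterministic, and $\mathrm{vol}(T)\approx(2\pi e\nu)^{n/2}$.

The rest of the argument uses the attack only through the following three properties.

**Lemma A.4.** *Gaussian noise, with the cost (2), satisfies the following.*

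- **(H1)** *The cost is jointly lower semicontinuous. For $b\ge0$, the sets $\{k:c(x,k)\le b\}$ are nonempty and convex. They are uniformly bounded when $x$ and $b$ are bounded.*
- **(H2)** *Let $X$ have fixed coordinates $x$ in a uniformly random frame. For each $t>0$, the coordinates $k$ of the attacked signal satisfy $\mathbb P(c(x,k)>t)\le e^{-nt+o(n)}$, uniformly in $x$ and in the attack.*
- **(H3)** *For all $x$, $b\ge0$ and $\zeta>0$, there is a $k$ with $\nu>0$ and $F(k)\le\psi(x,b)+\zeta$ such that every scheme satisfies*
$$\mathbb P(|\hat x-x|<\varepsilon,\ \tilde Y\notin R)\lesssim\beta_ne^{nb}.$$

*Proof.* The quantity $|y-x|^2+\nu=v-2\langle x,y\rangle+|x|^2$ is affine in $k$, and $\nu$ is concave in $k$. Hence

$$c(x,k)=\frac{|y-x|^2+\nu}{2D}-\frac12-\frac12\ln\frac\nu D$$

is convex in $k$. It vanishes at $y=x$, $\nu=D$, and the rest of (H1) is immediate from (2).

For (H2), the cost of $X+Z$ has the law of $|G'|^2/2n+\varphi(|G|^2/n)$, with independent $G,G'$ and $d=n-2$. Lemma A.3 applies.

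For (H3), take a minimizer $k$ in the definition of $\psi(x,b)$. Its cost is finite, so $\nu>0$. When $|\hat x-x|<\varepsilon$, the conditional density of $X+Z$ throughout $T$ is

$$\approx(2\pi D)^{-n/2}e^{-n(|y-x|^2+\nu)/2D}\approx e^{-nc(x,k)}/\mathrm{vol}(T).$$

Integrating over $T\setminus R$ and taking expectations gives the claim. ∎

For $t^2\le v$, define the *score*

$$\Lambda(t,v)=-\tfrac12\ln(1-t^2/v)+g(v).$$

It is convex and lower semicontinuous, because $t^2/v$ and $g$ are, and $s\mapsto-\frac12\ln(1-s)$ is convex and increasing.

**Lemma A.5 (Minimax).** *Suppose $\psi(x,b)>A'$. There are a unit vector $u\in\mathbb R^2$ and $0<\delta<u_2$ such that*

$$\Lambda(\langle y,u'\rangle,v)+\ln u_2>A'$$

*whenever $|x'-x|\le\delta$, $c(x',k)\le b+\delta$, and $u'$ is a unit vector with $|u'-u|\le\delta$. Moreover, $\psi(\cdot,b)$ is lower semicontinuous.*

*Proof.* For $\lambda\in\mathbb R$, put $u=(\lambda,1)/\sqrt{1+\lambda^2}$ and $M(\lambda,k)=\Lambda(\langle y,u\rangle,v)+\ln u_2$. This is convex and lower semicontinuous in $k$. For $v>0$,

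$$M(\lambda,k)=g(v)-\frac12\ln\Big(1+\lambda^2-\frac{(\lambda y_1+y_2)^2}{v}\Big).$$

The argument of the logarithm is a convex quadratic in $\lambda$. If $v>y_1^2$, its minimum is $\nu/(v-y_1^2)=\nu/(\nu+y_2^2)$. If $v=y_1^2$, it is identically $1$. For $v=0$ we have $M=g(0)-\frac12\ln(1+\lambda^2)$. In every case $M$ is quasi-concave in $\lambda$, continuous as an extended-real function of $\lambda$, and

$$\sup_\lambda M(\lambda,k)=F(k). \tag{4}$$

We use the minimax theorem of Sion (1958): if $K$ is compact and convex, $L$ is convex, and a real function is lower semicontinuous and quasi-convex on $K$ and upper semicontinuous and quasi-concave on $L$, then $\min_K\sup_L=\sup_L\min_K$. Apply it to $\arctan M$, with $K=\{k:c(x,k)\le b\}$ and $L=\mathbb R$. By (H1) and (4), some $\lambda$ satisfies $\min_KM(\lambda,\cdot)>A'$. Fix the corresponding $u$.

If no $\delta$ worked, there would be $x^i\to x$, $u^i\to u$ and $k^i$, with $c(x^i,k^i)\le b+o(1)$, that violate the inequality. By (H1), the $k^i$ have a limit point $k\in K$. Lower semicontinuity of $\Lambda$ then gives $M(\lambda,k)\le A'$, a contradiction.

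Finally, taking $u'=u$ and using (4) shows that $\psi(x',b)\ge A'$ for all $x'$ near $x$. This proves lower semicontinuity. ∎

*Proof of Lemma A.1.* Let $E$ be the event in (3). Comparing (3) with the tail bound for $h(\hat a)$ in Lemma A.3 gives $h(a)\le p$, and in particular $a>0$.

Fix $\zeta>0$ and take $k$ from (H3) with $b=B-p$. Since $\mathrm{ex}(\beta_n)>B$, for small $\varepsilon$ the probability $\mathbb P(E,\tilde Y\notin R)$ is exponentially smaller than $e^{-np}$. Hence, along the subsequence,

$$\mathbb P(E,\tilde Y\in R)\ge e^{-np-o(n)}. \tag{5}$$

We now bound this probability from above. There is a constant $C$, depending only on $k$, such that every $z\in T$ lies in the shell $W=\{z:\,||z|^2/n-v|\le C\varepsilon\}$ and satisfies

$$|\cos\angle(z,S)|\ge|y_1|/\sqrt v-C\varepsilon.$$

For fixed $z$, this condition involves only the direction of $S$. The direction of $S$, its norm, and $R$ are independent. Fubini's theorem and Lemma A.3 therefore give

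$$\mathbb P(E,\tilde Y\in R)=\frac{\int\mathbb P(E,\,z\in T,\,z\in R)\,dz}{\mathrm{vol}(T)}\lesssim\frac{e^{-nh(a)}\,(1-y_1^2/v)^{n/2}}{(2\pi e\nu)^{n/2}}\int_W\mathbb P(z\in R)\,dz .$$

Under the worst-case null, the last integral is at most $\alpha_n\mathrm{vol}(W)$. Under the Gaussian null, it is at most $\alpha_n$ divided by the least density of $Y_0$ on $W$. In both cases it is $\lesssim\alpha_n(2\pi ev)^{n/2}e^{ng(v)}$. Since $(v-y_1^2)/\nu=1+y_2^2/\nu$, we obtain

$$\mathbb P(E,\tilde Y\in R)\lesssim\alpha_n\,e^{n(F(k)-h(a))}.$$

Combine this with (5), let $\varepsilon\to0$, and then let $\zeta\to0$. ∎

*Proof of Lemma A.2.* For the $j$th triple, apply Lemma A.5 with $x=x^j$, $b=B-p^j$ and $A'=A-\Delta_j$. This gives a unit vector $u^j$ and defines the tolerance $\delta_j$.

**Active indices.** Call $j\ge1$ *rare* if $\Delta_j>\eta$. For large $n$, the $q_j$ of the rare indices sum to less than $1$. Indices $j\ge1$ that are not rare are always active. At most one rare index is active, chosen as follows. If $J$ is rare, activate it. Otherwise activate the rare index $j$ with probability

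$$\frac{q_j-\mathbb P(J=j\mid\hat a)}{1-\mathbb P(J\text{ is rare}\mid\hat a)}.$$

These numbers are nonnegative by condition 3, and their sum is at most $1$. Given $\hat a$, the active rare index is $j$ with probability exactly $q_j$. So the active set is independent of $\hat a$, and it contains $J$ whenever $J\ne0$.

**The region.** Independently of everything else, draw for each $j$ a codebook of $L_j=\lceil e^{n\eta}(u^j_2)^{-n}\rceil$ independent uniform unit vectors in $\mathbb R^n$. Let $R$ be the set of $z$ such that, for some active $j$ and some word $U$ in codebook $j$,

$$\Lambda\big(\langle z,U\rangle/\sqrt n,\ |z|^2/n\big)\ge A-\Delta_j-\ln u^j_2 .$$

**The coupling.** Let $f_1$ be an independent uniform unit vector, and put $S=\sqrt n\,\hat af_1$. Then $S\sim N(0,\sigma^2I_n)$, and $S$ is independent of $R$.

If $J=j\ge1$, search codebook $j$ for the first word of the form $u_1'f_1+u_2'f_2$, where $(f_1,f_2)$ is a frame and $|u'-u^j|\le\delta_j$. This word determines $f_2$, since $u_2'>0$. If the search fails or $J=0$, draw $f_2$ uniformly from the unit vectors orthogonal to $f_1$. In all cases set $X=\sqrt n(\hat x_1f_1+\hat x_2f_2)$.

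The construction is invariant under orthogonal maps. Hence the frame is uniform given $(\hat a,\hat x,J)$ and the success or failure of the search.

**Type I error.** For a fixed $z\ne0$ under the worst-case null, or for $Y_0$ under the Gaussian null, the score of a single word is a variable covered by Lemma A.3(a). Under the worst-case null the score of $z=0$ is zero, which obeys the same tail bound. A union bound gives

$$\alpha_n\le\sum_jq_jL_j\,(u_2^j)^n\,e^{-n(A-\Delta_j)+o(n)}\le e^{-n(A-2\eta)+o(n)}.$$

**Type II error.** By Lemma A.3(b), each word passes the search with probability at least $(u_2^j)^ne^{-o(n)}$. So the search fails with probability at most $\exp(-e^{n\eta-o(n)})$.

Suppose $J=j\ge1$ and the search returns $U$. An attacked signal $Y$ with coordinates $k$ satisfies $\langle Y,U\rangle/\sqrt n=\langle y,u'\rangle$. By condition 1 and Lemma A.5, $Y\in R$ unless $c(\hat x,k)>B-p^j+\delta_j$. Condition 2 and (H2) now give

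$$\beta_n\le\mathbb P(J=0)+\exp(-e^{n\eta-o(n)})+\sum_je^{-n(B+\delta_j/2)+o(n)}.$$

Hence $\mathrm{ex}(\beta_n)>B$. ∎

## B Proof of Theorem 3.5

*Proof.* **Upper bound.** In a distortion-free scheme, both $\hat a$ and $|\hat x|$ have law $\chi_n$. By Lemma A.3, condition (3) then forces $h(|x|)\le p$ as well as $h(a)\le p$.

Fix $r\in I_B$. Condition on $|\hat a-r|\le n^{-1/2}$ and take a support point of a subsequential limit, as in Appendix A. This gives a move $(r,x)$ satisfying (3) with $p=h(r)$. Conditioning instead on $||\hat x|-r|\le n^{-1/2}$ gives a move $(a,x)$ with $|x|=r$ that satisfies (3) with the same $p$. Since $r$ was arbitrary, Lemma A.1 yields $\mathrm{ex}(\alpha_n)\le A_{\rm out}(B)$ and $\mathrm{ex}(\alpha_n)\le A_{\rm in}(B)$.

**Lower bound.** Fix $A<\min\{A_{\rm out}(B),A_{\rm in}(B)\}$ and $\eta>0$. The output of Lemma A.2 is rotation invariant. It therefore suffices to meet the conditions of that lemma with a random move for which $|\hat x|\sim\chi_n$ exactly.

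*Step 1: choosing moves.* For each $r\in I_B$, choose an *outgoing* move with host norm $r$ and an *incoming* move with output norm $r$, as in the definitions of $A_{\rm out}$ and $A_{\rm in}$. Both have value greater than $A$ at $p=h(r)$.

For either move, let $r'$ be its other norm, so that $h(r')\le h(r)$. Let $\vartheta\in[-\pi,\pi]$ be the polar angle of $x$. The squared length of the move is

$$(r-r')^2+2rr'(1-\cos\vartheta).$$

We can arrange that this is strictly less than $P$, and that $h(r')<h(r)$ when $r\ne\sigma$:

- If $\vartheta\ne0$, decrease $|\vartheta|$ slightly, and then move $r'$ slightly toward $\sigma$.
- If $\vartheta=0$ and $r'=r$, move $r'$ slightly toward $\sigma$.
- If $\vartheta=0$ and $r'\ne r$, move $r'$ slightly toward $r$, and use the strict convexity of $h$.

The value stays above $A$ because $\psi(\cdot,b)$ is lower semicontinuous. For $r=\sigma$, both norms remain $\sigma$.

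*Step 2: choosing neighbourhoods.* Say that a pair (host norm, output norm) *fits* one of these moves if, with the same angle, it forms a move whose $x$ is within the tolerance of the original. By Step 1, all pairs sufficiently near the move's own norms fit it.

For $r\ne\sigma$, choose an open interval $V_r$ around $r$. Also choose open intervals $T_r$ and $O_r$ around the other norm of the outgoing and the incoming move, respectively. Take them small enough that:

- every pair in $V_r\times T_r$ fits the outgoing move, and every pair in $O_r\times V_r$ fits the incoming move;
- $\sup_{T_r\cup O_r}h<\inf_{V_r}h$;
- $h\ge h(r)-\frac12\min\{\delta_{\rm out},\delta_{\rm in},\eta\}$ on $V_r$, where $\delta_{\rm out}$ and $\delta_{\rm in}$ are the two tolerances.

Choose an open interval $V_\sigma\ni\sigma$ such that every pair in $V_\sigma\times V_\sigma$ fits the outgoing move at $\sigma$.

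Cover $I_B$ by $V_\sigma$ and finitely many other intervals. Relabel the latter $V_1,\dots,V_\ell$ in nonincreasing order of $\inf_{V_i}h$, and relabel $r_i,T_i,O_i$ accordingly. Then $T_i$ and $O_i$ lie in $I_B$ and are disjoint from $V_1\cup\dots\cup V_i$.

*Step 3: coupling the norms.* Start with a host measure and an output measure, both equal to $\chi_n$. For $i=1,\dots,\ell$ in turn, do the following.

1. Couple all host mass remaining in $V_i$ with an equal amount of output mass, taken as a multiple of $\chi_n|_{T_i}$. Label these pairs by the outgoing move at $r_i$.
2. Couple all output mass remaining in $V_i$ with an equal amount of host mass, taken as a multiple of $\chi_n|_{O_i}$. Label these pairs by the incoming move at $r_i$.

The multiples are at most $\chi_n(V_i)/\chi_n(T_i)$ and $\chi_n(V_i)/\chi_n(O_i)$, which are exponentially small by Lemma A.3. There are finitely many of them, and they draw only on sets that have not yet been emptied. So the required mass is available for large $n$.

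Afterwards both remaining measures vanish on $V_1\cup\dots\cup V_\ell$, and both equal $\chi_n$ outside the cover. They therefore have equal mass in $V_\sigma$. Couple them there in any way, and label these pairs by the move at $\sigma$. Outside the cover, set $J=0$ and $\hat x=(\hat a,0)$. On labelled pairs, let $J$ be the label, and give $\hat x$ the coupled output norm and the angle of that move.

Now $(\hat a,\hat x)$ is always a move, and both $\hat a$ and $|\hat x|$ have law $\chi_n$.

*Step 4: checking Lemma A.2.* Condition 1 holds because each pair fits its label. The bound on $\mathbb P(J=0)$ holds as in Appendix A. Each of the two labels at $r_i$ has probability at most $\chi_n(V_i)$, which gives condition 2. At $\sigma$, condition 2 is trivial because $p=0$.

Outgoing moves have $\Delta_j=0$, so condition 3 is trivial for them. For the incoming move $j$ at $r_i$,

$$\mathbb P(J=j\mid\hat a)\le\frac{\chi_n(V_i)}{\chi_n(O_i)}\le e^{-n(h(r_i)-\eta/2-h(a^j))+o(n)}=e^{-n(\Delta_j-\eta/2)+o(n)},$$

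so condition 3 holds for large $n$. Apply Lemma A.2 and let $\eta\to0$. ∎

## C Proof of Theorem 4.2

*Proof.* It suffices to verify (H1)–(H3) for the two bounded attacks.

**(H1).** The constraint $|y-x|^2+\nu\le D$ is closed, is affine in $k$, and bounds $k$ in terms of $x$. For the blind cost, a sublevel set adds the condition $y_\perp^2\le(e^{2b}-1)\nu$. This condition is convex because $\nu$ is concave in $k$. The ratio $y_\perp^2/\nu$ is jointly lower semicontinuous at $x\ne0$. At $x=0$ it takes its least possible value, so it is lower semicontinuous there too. Both costs vanish at $y=x$, $\nu=D$.

**(H2).** For the informed attack, every admissible point has cost zero. For the blind attack, the cost is zero if $x=0$.

Otherwise, let $f_\perp$ be the unit vector obtained by turning $X/|X|$ through a right angle in the plane of the frame. Given $X$, it is uniform on the unit sphere of $X^\perp$ and independent of $Y$. If $Y$ is parallel to $X$, the cost is zero. If not, let $\xi$ be the cosine between $f_\perp$ and the projection of $Y$ onto $X^\perp$. Then $\xi^2=y_\perp^2/(y_\perp^2+\nu)$, so the cost is $-\frac12\ln(1-\xi^2)$. Lemma A.3 applies with $d=n-1$.

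**(H3).** Take a minimizer $k$ for $\psi(x,b)$. Then $F(k)$ is finite, since $y=x$, $\nu=D$ is feasible. If $x=0$, replace $y$ by $0$ while keeping $v$, which increases neither $F$ nor the cost. Next replace $(y,\nu)$ by

$$\big((1-t)y+tx,\ (1-t)\nu+tD/2\big)$$

for small $t>0$. The cost does not increase, and now $\nu>0$ and $|y-x|^2+\nu<D$. As $t\to0$, $F$ converges to its previous value. This includes the case $\nu=0$, where finiteness of $F$ forces $y_2=0$, so that the new ratio $y_2^2/\nu$ is $O(t)$. Fix $t$ with $F(k)\le\psi(x,b)+\zeta$.

For small $\varepsilon$, the event $|\hat x-x|<\varepsilon$ implies that $T$ lies in the ball of radius $\sqrt{nD}$ about $X$. For the informed attack, the probability in (H3) is therefore at most $\beta_n$.

For the blind attack with $x\ne0$, let $T'(X)$ be the set of $z$ such that

$$\Big|\frac{\langle z,X\rangle}{\sqrt n\,|X|}-\frac{\langle y,x\rangle}{|x|}\Big|\le C\varepsilon,\qquad\Big|\frac{|\mathrm{proj}_{X^\perp}z|^2}{n}-(\nu+y_\perp^2)\Big|\le C\varepsilon .$$

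For $x=0$, where $y=0$, let $T'(X)=\{z:\,||z|^2/n-\nu|\le C\varepsilon\}$. In both cases $T'(X)$ depends on $X$ alone. For a suitable constant $C$ and small $\varepsilon$, the event $|\hat x-x|<\varepsilon$ implies that $T\subset T'(X)$ and that $T'(X)$ lies in the admissible ball.

Consider the attack that draws $Y$ uniformly from $T'(X)$ whenever this set is defined and admissible, and returns $X$ otherwise. It gives

$$\mathbb P(|\hat x-x|<\varepsilon,\ \tilde Y\notin R)\le\beta_n\frac{\mathrm{vol}(T')}{\mathrm{vol}(T)}\approx\beta_n\Big(1+\frac{y_\perp^2}\nu\Big)^{n/2}\le\beta_ne^{nb}.\qquad∎$$

## D Proofs of the Corollaries

*Proof of Corollary 3.2.* Under the worst-case null, $F$ depends only on $y_2$ and $\nu$, so we may take $y_1=x_1$. Scaling $y_2$ in proportion to $x_2$ shows that $\psi(x,b)$ is nondecreasing in $|x_2|$. It is also nonincreasing in $b$. So $x_2=\sqrt P$ and $a=\sigma$ are optimal, which gives $A_{\rm sp}(B)$.

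Now take the Gaussian null with $\tau^2=\sigma^2+D$. When $\nu=D$,

$$F(k)=\frac12\ln\Big[\frac{\tau^2}{D}\Big(1-\frac{y_1^2}v\Big)\Big]+\frac v{2\tau^2}-\frac12. \tag{6}$$

**Item 1, upper bound.** We have $1-y_1^2/v\le1-2sy_1+s^2v$ for every $s$, with equality only at $s=y_1/v$. Use this in (6) with $s=\sigma/\tau^2$, and then use $\ln t\le t-1$. This gives

$$F(k)\le\frac{\tau^2-2\sigma y_1+v}{2D}-1=\frac{|y-(\sigma,0)|^2}{2D}. \tag{7}$$

Equality requires $y_1/v=\sigma/\tau^2$ and $y_1^2/v=\sigma^2/\tau^2$. These force $y_1=\sigma$ and $v=\tau^2$, that is, $y=(\sigma,0)$.

Take $a=\sigma$ and $\kappa=(1-\sqrt{2DB/P})_+$. Against a move $x$, choose $y=(\sigma,0)+\kappa(x-(\sigma,0))$ and $\nu=D$. The cost is at most $B$. By (7), $F\le\kappa^2P/2D$, which is the right side of (1). If $B\ge P/2D$, this is zero. If $B<P/2D$, the inequality is strict for every $x$, and hence uniformly strict over the compact disc of moves.

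**Item 1, lower bound.** Let $B<P/2D$ and use $x=(a,\sqrt P)$ for every $a$. Then $A^*(B)$ is at least the minimum of $F$ over the compact set of $(a,k)$ with $h(a)+c(x,k)\le B$. On this set $y_2\ne0$, and the first term of $F$ is at least $A_{\rm sp}(B)$.

Suppose that term equals $A_{\rm sp}(B)$. Then $\nu\ge D$, since otherwise raising $\nu$ to $D$ would lower both the term and the cost. Also $y_1=a=\sigma$, since otherwise the constraint defining $A_{\rm sp}(B)$ would be slack and $|y_2|$ could be reduced. Thus $v>\tau^2$ and $g(v)>0$. So $F>A_{\rm sp}(B)$ throughout the compact set.

**Item 2.** Let $(t,\nu)$ attain $A_{\rm sp}(B)$, and take $a=\sigma$. Against a move $x$, choose $y=(x_1,tx_2/\sqrt P)$ and this $\nu$. The cost is at most $B$, and the first term of $F$ is at most $A_{\rm sp}(B)$. Uniformly in $x$ we have $v=\tau^2+O(\sigma)$, so $g(v)=O(\sigma^{-2})$. The matching lower bound follows from $g\ge0$.

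**Item 3.** At $B=0$ we must have $a=\sigma$, $y=x$ and $\nu=D$. For fixed $y_1$, (6) increases with $v$, so full power is optimal. Substitute $x=(\sigma+t,\sqrt{P-t^2})$ into (2). ∎

*Proof of Corollary 3.7.* At $B=0$, both $A_{\rm out}$ and $A_{\rm in}$ require $a=|x|=\sigma$, $y=x$ and $\nu=D$. Hence $g(v)=0$. The constraint on the move reads $x_1\ge\sigma-P/2\sigma$, so the largest value of $x_2^2$ is $\sigma^2-(\sigma-P/2\sigma)_+^2$. ∎

*Proof of Corollary 4.3.* For the informed attack, the point $(y_2,\sqrt\nu)$ ranges over the upper half of the disc with centre $(x_2,0)$ and radius $\sqrt D$. If $x_2^2\le D$, then $y_2=0$ is feasible and $\psi=0$. Otherwise $F$ is minus the logarithm of the sine of this point's polar angle. The largest possible sine is $\sqrt D/|x_2|$, attained at a tangent from the origin. Taking $x_2^2=P$ gives the claim.

For the blind attack at $B=0$, we have $\psi=0$ if $|x|^2\le D$, by taking $y=0$. Otherwise zero cost means $y=\kappa x$ with $\kappa>0$, and the best choice of $\nu$ is $D-(1-\kappa)^2|x|^2$. The ratio $\nu/\kappa^2$ is a concave quadratic in $1/\kappa$, with maximum $D|x|^2/(|x|^2-D)$. Substituting this into $F=\frac12\ln(1+\kappa^2x_2^2/\nu)$ completes the proof. ∎
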